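\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{The computational cost of testing circular symmetry against sine-skewing of unknown frequency, under a worst-case lattice assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for reflective symmetry about a known direction, based on $n$ observations, against the densities $f_0(x)(1+\lambda\sin kx)$ with unknown frequency $k\le K$. Write $\lambda=n^{-\beta}$ and $K=n^{\kappa}$, where $\beta$ and $\kappa$ may vary with $n$. We suppose that $\lambda$ is bounded away from one, $\log K\le n^{1/4}$ and $n\lambda^2/\log K\to\infty$, so that trying every frequency gives a consistent test. We first construct a test that has finite-sample level under every symmetric law, is consistent for every base density, and runs in time $n^{O(1+\kappa/\log(1/\beta))}$. We then prove that, for each Lipschitz and efficiently computable base density, nontrivial power requires time $n^{\Omega(\kappa/\log(2+\kappa/\beta))}$. This lower bound assumes that bounded-distance decoding of lattices takes exponential quantum time in the worst case. Under that assumption, consistent testing in polynomial time is possible if and only if $\kappa=O(\log(1/\beta))$, and our running time is optimal up to a fixed power whenever $\kappa\le\beta^{-O(1)}$. The lower bound already has content for local alternatives and polynomially many frequencies. For fixed skewness, the polynomial-time limit is $K=n^{O(\log\log n)}$ and only classical hardness is needed. The same conclusions hold for Rayleigh's problem of testing uniformity when the frequency is unknown.
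\end{abstract}

\noindent Keywords: Circular statistics, computational lower bounds, lattices, Rayleigh test, skewed distributions, tests for symmetry

\section{Introduction}

Most standard models for circular data are reflectively symmetric, and tests of that assumption help to decide whether a skew model is needed. Ley and Verdebout (2014) showed that the studentized $k$th sine moment gives a locally and asymptotically optimal test against the $k$-sine-skewed densities $f_0(x)(1+\lambda\sin kx)$ of Umbach and Jammalamadaka (2009). Their test is optimal for all base densities $f_0$ at once, but it has to be given the frequency $k$, and their simulations show that a wrong choice can remove nearly all of its power. The frequency is also fixed in advance in the extension to an unknown center by Ameijeiras-Alonso \emph{et al.}\ (2021).

If we only know that $k\le K$, two kinds of procedure are available. The first scans all $K$ sine moments. Its statistical cost is a mere factor $\log K$ in the sample size, but its running time grows in proportion to $K$. The second uses a statistic that does not refer to $k$, such as the number of runs (McWilliams 1990, Pewsey 2004). This is fast, but it relies on neighboring observations being closer than one period. Can one have the power of the first kind at the speed of the second?

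When $f_0$ is uniform, this is an idealized form of the blind search for periodicity in event times. In gamma-ray astronomy the candidate frequencies far outnumber the photons, and computing time limits what can be detected. Meinshausen \emph{et al.}\ (2009) posed the problem of maximizing power under a computational budget and treated it within a class of hierarchical searches. The following earlier results bear on the question.
\begin{itemize}
\item Atwood \emph{et al.}\ (2006) shorten the search by taking differences of nearby observations. Repeated differencing goes back to Blum \emph{et al.}\ (2003) for noisy parities and to Bleichenbacher (2000) for cyclic groups; see also Kirchner and Fouque (2015). Lyubashevsky (2005) showed how to run it on a small sample.
\item Ettinger and H{\o}yer (2000) met a sinusoidal distribution of unknown frequency in quantum computing, where few observations suffice but no fast algorithm is known. Regev (2004) proved that distinguishing certain oscillating densities from the uniform one is as hard as a worst-case lattice problem. Brakerski \emph{et al.}\ (2013) and Gama \emph{et al.}\ (2016) gave reductions to noisy linear equations over cyclic groups, and Bruna \emph{et al.}\ (2021) treated a high-dimensional Gaussian analogue.
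\item Brakerski \emph{et al.}\ (2021) proved, under exponential lattice hardness, that repeated differencing is essentially optimal for \emph{finding} a few random integers that sum to zero. This is the result closest in spirit to ours. It does not constrain tests, which need not find such sums.
\end{itemize}
The reductions to the circle in the second item spend at least of the order of $\log d$ digits of the frequency on each of the $d$ dimensions of the lattice. They can therefore yield at most a lower bound $K^{O(1/\log\log K)}$. When $K$ is polynomial in $n$, this is less than the time needed to read the sample. Nor does it reflect the extra difficulty of weak skewness, which is the setting of local asymptotic theory.

Our aim is to determine how the cost depends jointly on $n$, $K$ and $\lambda$. Write $\lambda=n^{-\beta}$ and $K=n^\kappa$. Under the conditions of Section~\ref{sec:model}, which include the exponential quantum hardness of a worst-case lattice problem, we show that the running time $T$ needed for consistent testing satisfies
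\[
c\,\frac{\kappa}{\log(2+\kappa/\beta)}\ \le\ \frac{\log T}{\log n}\ \le\ C\Big(1+\frac{\kappa}{\log(1/\beta)}\Big).
\]
The upper bound is unconditional. The lower bound applies to every algorithm, even one that knows $f_0$ and $\lambda$. Together they show that polynomial time suffices exactly when $\kappa=O(\log(1/\beta))$.

The lower bound is our main contribution. We turn Gaussian lattice vectors into sine-skewed samples, and use a hypothetical fast test to pass from a decoder for a random sublattice to a decoder for the lattice itself. Iteration along a chain of sublattices, by means of the quantum step of Regev (2009), needs only a constant gain at each link. As a result, when $\lambda$ is a fixed negative power of $K$, a bounded number of digits of the frequency per dimension is enough. The upper bound adapts the differencing algorithms above to an arbitrary unknown base density and to an exact level constraint.

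Section~\ref{sec:model} states the problem and the assumptions. Section~\ref{sec:test} presents the test, and Section~\ref{sec:lower} the lower bound and its consequences. Section~\ref{sec:unif} deals with uniformity, and Section~\ref{sec:final} discusses what remains open. The two theorems are proved in the Appendix.

\section{$k$-sine-skewed distributions with unknown frequency}\label{sec:model}

\subsection{The testing problem}

Let $X_1,\dots,X_n$ be i.i.d.\ angles in $(-\pi,\pi]$. We take the known center to be $0$, so that the null hypothesis $\mathcal H_0$ says that $X_1$ and $-X_1$ have the same law modulo $2\pi$. For a symmetric density $f_0$, write $\E_{k,\lambda}$ for expectation under
\begin{equation}\label{dens}
f_{k,\lambda}(x):=f_0(x)(1+\lambda\sin kx),\qquad |\lambda|\le1,
\end{equation}
and $\E_0$ for expectation under $f_0$. The alternatives of interest have $1\le k\le K_n$ and $|\lambda|\ge\lambda_n$. A test is \emph{consistent at $f_0$} if its power tends to one uniformly over these alternatives. The level $\alpha\in(0,1)$ is fixed throughout.

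\medskip
\noindent{\sc Assumption (A).} For some $\bar\lambda<1$ and all large $n$, $0<\lambda_n\le\bar\lambda$ and $2\le K_n\le\exp(n^{1/4})$. Moreover $n\lambda_n^2/\log K_n\to\infty$. The rational $\lambda_n$ and the integer $K_n$ can be computed in time $O(n)$.
\medskip

We put
\[
\beta_n:=\frac{\log(1/\lambda_n)}{\log n},\qquad \kappa_n:=\frac{\log K_n}{\log n},
\]
and note that $\beta_n<1/2$ for large $n$.

Under Assumption (A) the problem is statistically easy. Let $\Delta_k:=n^{-1/2}\sum_i\sin(kX_i)$ be the central sequence for skewness of Ley and Verdebout (2014). The \emph{exhaustive test} rejects when
\begin{equation}\label{scan}
\max_{k\le K_n}|\Delta_k|>\{2\log(2K_n/\alpha)\}^{1/2}.
\end{equation}
It has level $\alpha$ by Hoeffding's inequality. Since ${\rm Var}(\Delta_k)\le1$, its power tends to one, for each fixed $\epsilon>0$, uniformly over all laws such that
\begin{equation}\label{moment}
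\max_{k\le K_n}|\E\sin(kX_1)|\ge\epsilon\lambda_n .
\end{equation}
These laws include our alternatives. Indeed $\E_{k,\lambda}\sin(kX_1)=\lambda\int\sin^2(kx)f_0(x)\,dx$. The integral is positive for every $k\ge1$ and tends to $1/2$ by the Riemann--Lebesgue lemma, so its infimum over $k$ is positive.

\subsection{Running time}

A test $\phi$ is a randomized algorithm that has access to the sign of each observation and to the binary digits of its absolute value. The directions $0$ and $\pi$ have sign zero. The running time $T_n$ is the largest number of steps taken on a sample of size $n$. We count the reception of the sample, so that $T_n\ge n$. The choice among the usual machine models only affects absolute constants in the exponents of our theorems.

For the lower bound we must be able to simulate from the base density.

\medskip
\noindent{\sc Assumption (B).} The symmetric density $f_0$ is Lipschitz, and can be evaluated to $p$ digits in time polynomial in $p$.
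\medskip

This covers the uniform density, and the von Mises, cardioid and wrapped Cauchy densities with rational parameters.

\subsection{The lattice assumption}

For a full-rank lattice $L\subset\R^d$, let $\ell(L)$ be the length of its shortest nonzero vector. In the \emph{bounded-distance decoding} problem, one is given a basis of $L\subset\Z^d$ and a rational point $t$ within distance $\ell(L)/d$ of $L$, and must find the lattice point closest to $t$.

\medskip
\noindent{\sc Assumption (L).} There are constants $\gamma,\gamma'>0$ for which no quantum algorithm has the following property: for infinitely many $d$, it solves every instance of dimension $d$ and bit length at most $d^{\gamma'}$, in time $2^{\gamma d}$ and with probability at least $2/3$.

\medskip
\noindent{\sc Assumption (L$^{\rm cl}$).} The same holds for classical randomized algorithms.
\medskip

The second assumption is weaker than the first. Both are unproved conjectures, of the kind on which lattice cryptography rests. They concern the worst case and involve no probability model. Bounded-distance decoding is at least as hard as approximating $\ell(L)$ within a factor $d^{3/2}$ (Lyubashevsky and Micciancio 2009), for which the best algorithms known to us, classical or quantum, take time exponential in $d$.

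\section{The test statistic and its asymptotic properties}\label{sec:test}

Let $s_i$ be the sign of $X_i$, and let $Y_i$ be $|X_i|$ rounded down with error at most $1/(nK_n)$. The runs test adds up products $s_is_j$ over neighboring values $Y_i,Y_j$. Our test also records the small difference $Y_i-Y_j$. It treats this difference as the position of a new observation with sign $s_is_j$, and repeats the operation until all positions are much smaller than the shortest period.

Put $b:=\beta_n+(\log n)^{-1/2}$. If $b>1/64$, let $\phi^*$ be the exhaustive test. Otherwise put
\[
r:=\lfloor\log_2(1/b)\rfloor-2,\quad w:=16\Big\lceil\frac{\kappa_n+1}{r}\Big\rceil,\quad G:=n^{w/8},\quad N:=n^w,\quad h_j:=\frac{\pi w}{G^{j}}.
\]
An \emph{item} has a real position $D$, and either carries a list $I$ of indices or is blank. Its sign $S$ is $\prod_{i\in I}s_i$, with repetitions counted, or zero if it is blank. The test $\phi^*$ proceeds as follows.
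\begin{enumerate}
\item Generate $3^rN$ independent items. Each has a list $I$ of $w$ indices drawn uniformly with replacement from $\{1,\dots,n\}$, and position $D=\sum_{i\in I}Y_i$.
\item For $j=1,\dots,r$, do the following.
\begin{enumerate}
\item Divide $[-h_{j-1},h_{j-1}]$ into $2G$ cells of length $h_j$. Independently with probability $1/2$, replace each item by a blank at the midpoint of a uniformly chosen cell.
\item Call the first third of the items leaders, and the others the reserve. In each cell, match the $i$th leader with the $i$th reserve item. If some leader has no partner, stop and accept $\mathcal H_0$.
\item Each matched pair gives one item for the next round. Its position is the leader's minus the partner's, and its list is the concatenation of their lists. It is blank if either of them is blank.
\end{enumerate}
\item Let $Z$ be the sum of the signs of the $N$ final items. Let $V$ be the number of ordered pairs of nonblank final items, equal or not, in whose joint list every index occurs an even number of times. Reject $\mathcal H_0$ if $Z^2>V/\alpha$.
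\end{enumerate}
The blanks keep every cell populated, whatever the base density. Nothing in the procedure depends on $f_0$ or on $k$.

\begin{theor}\label{upper}
Let Assumption (A) hold. Then
\begin{enumerate}
\item[(i)] for every $n$, $\phi^*$ has level $\alpha$ under every law in $\mathcal H_0$;
\item[(ii)] for every $\epsilon>0$, its power tends to one uniformly over the laws satisfying \eqref{moment}; in particular, it is consistent at every symmetric density $f_0$;
\item[(iii)] for an absolute constant $C$ and all large $n$, its running time is at most $n^{C}K_n^{C/\log(1/\beta_n)}$.
\end{enumerate}
\end{theor}

See Appendix~\ref{appA} for the proof. Each round squares the size of the signal, so about $\log(1/\beta_n)$ rounds are affordable. Each round also divides the range of the positions by $G$, a fixed power of the number of items. This accounts for the exponent in (iii).

\section{A lower bound on the running time}\label{sec:lower}

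We measure a test by the excess of its average power over its size,
\[
{\rm Adv}_n(\phi):=\frac1{K_n}\sum_{k=1}^{K_n}\E_{k,\lambda_n}[\phi]-\E_0[\phi].
\]
The test may be designed for the given $f_0$, and need not be valid under any other symmetric law.

\begin{theor}\label{lower}
Let Assumptions (A) and (B) hold, and let $\phi$ be any test, with running time $T_n\ge n$. There is a constant $c>0$, depending only on the constant $\gamma$ in the lattice assumption, such that
\begin{enumerate}
\item[(i)] under Assumption (L), ${\rm Adv}_n(\phi)\to0$ along every sequence of sample sizes for which
\[
T_n\le K_n^{\,c/\log(2+\kappa_n/\beta_n)};
\]
\item[(ii)] under Assumption (L$^{\rm cl}$), ${\rm Adv}_n(\phi)\to0$ along every sequence of sample sizes for which
\[
T_n\le K_n^{\,c/\log(2+\log K_n)}.
\]
\end{enumerate}
\end{theor}

The proof is in Appendix~\ref{appB}. Part (ii) has the order that the earlier reductions lead one to expect, and is included to show that fixed skewness needs no quantum assumption. The new dependence on the skewness is in part (i). Combining the two theorems gives the following.

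\begin{cor}\label{main}
Let Assumptions (A), (B) and (L) hold.
\begin{enumerate}
\item[(i)] A polynomial-time level-$\alpha$ test that is consistent at $f_0$ exists if and only if
\[
\kappa_n=O(\log(1/\beta_n)).
\]
When such a test exists, $\phi^*$ is one.
\item[(ii)] If $\kappa_n\le\beta_n^{-A}$ for a fixed $A>0$, then for large $n$ the running time of $\phi^*$ is at most a fixed power of that of any level-$\alpha$ test consistent at $f_0$. The power depends only on $A$ and $\gamma$.
\item[(iii)] If $\lambda_n$ is constant, both statements hold under Assumption (L$^{\rm cl}$) in place of (L). The condition in (i) then reads $K_n=n^{O(\log\log n)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency in (i) is Theorem~\ref{upper}. Conversely, suppose that $\kappa_n/\log(1/\beta_n)\to\infty$ along a subsequence. Then $\kappa_n\to\infty$ along it. Since $\log(2+\kappa_n/\beta_n)\le\log(2+\kappa_n)+\log(1/\beta_n)$, the bound in Theorem~\ref{lower}(i) eventually exceeds every power of $n$. A consistent level-$\alpha$ test has $\liminf{\rm Adv}_n\ge1-\alpha$, so it cannot run in polynomial time.

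In (ii), $2+\kappa_n/\beta_n\le\beta_n^{-A-2}$ for large $n$. Hence a consistent test eventually has
\[
T_n\ge\max\big\{n,\ K_n^{c/\{(A+2)\log(1/\beta_n)\}}\big\},
\]
and we compare this with Theorem~\ref{upper}(iii). For (iii), $\kappa_n/\beta_n$ is a constant multiple of $\log K_n$, so the two denominators in Theorem~\ref{lower} are asymptotically equivalent as $K_n\to\infty$. Finally, $\log(1/\beta_n)\sim\log\log n$.
\end{proof}

As an illustration close to the contiguous regime, take $\lambda_n\sim n^{-1/2}\log n$ and $K_n=n^\kappa$ for a fixed integer $\kappa$. The exhaustive test is consistent, in time $n^{1+\kappa+o(1)}$. Under Assumptions (B) and (L), every consistent test needs time at least $n^{c\kappa/\log(2+3\kappa)}$. Thus no polynomial of fixed degree suffices for all polynomial frequency ranges, although all of them cost only a factor of order $\log n$ in sample size.

\section{Testing uniformity against cardioid alternatives of unknown frequency}\label{sec:unif}

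With a uniform base, \eqref{dens} is a cardioid density wound $k$ times around the circle. Allowing an arbitrary phase gives
\begin{equation}\label{card}
\frac1{2\pi}\{1+\lambda\cos(kx-\psi)\},\qquad 1\le k\le K_n,\quad\lambda_n\le\lambda\le1,\quad\psi\in(-\pi,\pi].
\end{equation}
For known $k$, the standard procedure against \eqref{card} is the Rayleigh test applied to $kX_1,\dots,kX_n$.

\begin{cor}
Consider testing uniformity against \eqref{card}. Under Assumption (A), there is a uniformly consistent level-$\alpha$ test whose running time obeys a bound of the form given in Theorem~\ref{upper}(iii). Under the respective lattice assumptions, the conclusions of Corollary~\ref{main} hold for this problem and this test.
\end{cor}

\begin{proof}
The lower bounds follow by taking $f_0$ uniform and $\psi=\pi/2$. For the upper bound, rotate the whole sample by one uniform random angle and apply $\phi^*$. Uniformity is preserved. Under \eqref{card}, the new phase $\psi'$ is uniform, and conditionally on the rotation the $k$th sine moment is $(\lambda/2)\sin\psi'$. So \eqref{moment} holds with probability $1-O(\epsilon)$. Apply Theorem~\ref{upper}(ii) and let $\epsilon\downarrow0$.
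\end{proof}

\section{Final comments}\label{sec:final}

In testing against sine-skewing about a known center, ignorance of the base density is free, and ignorance of the frequency costs at most a logarithmic factor in the sample size. Under the lattice assumption, the latter has a much larger computational cost. The lower bound carries over to every problem that contains ours, for instance when the center is unknown or the frequency is not an integer. We do not provide a matching test for an unknown center.

Three limitations remain. First, we have not optimized the constants, and $\phi^*$ is meant to identify the order of the exponent rather than for use on small samples. Second, although the boundary of polynomial time is determined throughout the range of Assumption (A), the two exponents can differ by a factor of order $\log\kappa_n/\log(1/\beta_n)$ when $\kappa_n$ exceeds every power of $1/\beta_n$. Our reduction does not exploit the fact that the sample may be much smaller than the running time. Third, we do not know whether Theorem~\ref{lower}(i) follows from classical hardness alone.

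\appendix

\section{Proof of Theorem~\ref{upper}}\label{appA}

If $b>1/64$, parts (i) and (ii) were shown after \eqref{scan}. Then $\beta_n>1/100$ for large $n$, which gives (iii). From now on $b\le1/64$, so that $r\ge4$. Write $W:=w2^r$ for the length of a final list.

\medskip
(i) Condition on the $|X_i|$ and on the auxiliary randomness. This determines all positions, lists and matchings, and hence $V$. Under $\mathcal H_0$ the nonzero $s_i$ are independent fair signs. A product of the $s_i$ therefore has mean zero unless every index occurs an even number of times. Thus the conditional mean of $Z^2$ is at most $V$, and Markov's inequality gives the level.

\medskip
(ii) Let $k$ attain the maximum in \eqref{moment}, and put $\hat c:=n^{-1}\sum_js_je^{{\rm i}kY_j}$. Its imaginary part is within $1/n$ of $n^{-1}\sum_j\sin(kX_j)$. Since $n^{-b}=o(\lambda_n)$ and $n\lambda_n^2\to\infty$, Chebyshev's inequality shows that
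\begin{equation}\label{emp}
|\hat c|\ge4n^{-b}
\end{equation}
with probability tending to one uniformly. Fix any sample satisfying \eqref{emp}. All remaining probabilities refer to the auxiliary randomness.

\emph{Independence of the items.} Let $\nu_0$ be the law of an initial item. Given $\nu_{j-1}$, let $\nu'_{j-1}$ be the law after step 2(a). It gives each cell probability at least $1/(4G)$. Let $\nu_j$ be the law of the item formed from one draw of $\nu'_{j-1}$ and a second draw conditioned to lie in the same cell.

Suppose that the reserve in each round were extended by infinitely many independent draws from $\nu'_{j-1}$. By induction, the output of round $j$ would be i.i.d.\ with law $\nu_j$. The actual procedure agrees with this ideal one unless an original reserve runs out. With $m\ge N$ leaders and a cell of probability $p$, Chernoff's bounds show that the latter happens with probability at most
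\[
{\rm P}\{{\rm Bin}(m,p)\ge3mp/2\}+{\rm P}\{{\rm Bin}(2m,p)\le3mp/2\}\le2e^{-mp/16}.
\]
Summing over cells and rounds gives at most $4rGe^{-N/(64G)}=o(1)$. We may therefore take the final items to be i.i.d.\ with law $\nu_r$.

\emph{The mean of $Z$.} Let $c_j$ be the mean of $Se^{{\rm i}kD}$ under $\nu_j$. The two members of a pair are conditionally i.i.d.\ given their cell. By Jensen's inequality,
\[
c_j=\E_{\nu'_{j-1}}\Big|\E_{\nu'_{j-1}}\big[Se^{{\rm i}kD}\mid\text{cell}\big]\Big|^2\ge\frac{|c_{j-1}|^2}{4}.
\]
As $c_0=\hat c^{\,w}$, we get $c_r\ge4(|\hat c|^w/4)^{2^r}\ge\sigma$, where $\sigma:=n^{-bW}$. Because $2^r\le1/(4b)$, we have $\sigma\ge n^{-w/4}$.

Next, $wr/16\ge\kappa_n+1$ and $wr/16\ge w/4$. Also $w=O(n^{1/4})$ by Assumption (A). So, for large $n$, every final position satisfies
\[
|kD|\le K_nh_r\le\pi w\,n^{-1-w/4}\le\sigma/2 .
\]
Hence $\E_{\nu_r}S\ge\sigma/2$, and by Chebyshev's inequality
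\begin{equation}\label{Z}
{\rm P}(Z<N\sigma/4)\le\frac{16}{N\sigma^2}\le16n^{-w/2}.
\end{equation}

\emph{The size of $V$.} The position of a nonblank item is determined by its ordered list. Regard the nonblank part of $\nu_j$ as a measure on lists of length $w2^j$, and let $B_j$ be the maximum of its density with respect to the uniform law. Then $B_0=1$ and $B_j\le4G(B_{j-1}/2)^2$, so $B_r\le G^{2^r}=n^{W/8}$.

If every index in a list of length $2W$ occurs an even number of times, its entries can be matched in equal pairs. There are at most $(2W)^W$ matchings, so a uniform list has this property with probability at most $(2W/n)^W$. For large $n$ we have $2W\le w\sqrt{\log n}\le\sqrt n$. Therefore
\[
\E V\le N+N^2B_r^2n^{-W/2}\le N+N^2n^{-W/4},
\]
and
\[
{\rm P}\Big(\frac V\alpha\ge\frac{N^2\sigma^2}{16}\Big)\le\frac{16}{\alpha}\big(n^{-w/2}+n^{-(1/4-2b)W}\big)=o(1).
\]
Together with \eqref{Z}, this proves (ii).

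\medskip
(iii) The matchings are found by sorting. So is $V$, once each list has been reduced to its set of indices of odd multiplicity. There are at most $3^rn^w$ items per round, each of size $n^{O(1)}$, and $3^r$ is at most a power of $\log n$. The running time is thus $n^{O(w)}$, where $w\le20+16\kappa_n/r$.

For large $n$, $\beta_n\ge(\log n)^{-2}$, whence $b\le2\beta_n^{1/4}$. As $b\le1/64$, this gives $\log(1/\beta_n)\le5\log(1/b)\le10r$, and (iii) follows. \hfill$\square$

\section{Proof of Theorem~\ref{lower}}\label{appB}

\subsection{Notation and known results}

To \emph{decode $M$ at radius $\delta$} means to find the closest point of the lattice $M$ to any target within distance $\delta$ of $M$. The dual lattice is $M^*:=\{y:\langle y,x\rangle\in\Z\text{ for all }x\in M\}$. Let $\mathcal G(M,\delta)$ be the law on $M^*$ with weights proportional to $\exp(-2\pi\delta^2\|y\|^2/d)$. This is the discrete Gaussian law of parameter $\sqrt{d/2}/\delta$. We use the following published results, for large $d$. The last three are needed only for part (ii).
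\begin{enumerate}
\item[(F1)] In polynomial time one can approximate $\ell(M)$ within a factor $2^d$, and decode $M$ at radius $2^{-d}\ell(M)$ (Lenstra \emph{et al.}\ 1982, Babai 1986).
\item[(F2)] Given $\delta<\ell(M)/2$ and an oracle that decodes $M$ at radius $\delta$, a polynomial-time quantum algorithm samples from $\mathcal G(M,\delta)$. Its total variation error is at most $2^{-\gamma_1d}$, for an absolute $\gamma_1>0$ (Regev 2009, Lemma 3.14 and its proof).
\item[(F3)] For each $\varepsilon>0$ there is $A_\varepsilon$ such that, in any lattice of rank at most $d$, a nonzero vector at most $d^{A_\varepsilon}$ times as long as the shortest can be found classically, in time $2^{\varepsilon d}$ times a polynomial in the input length (block reduction; Schnorr 1987, with the algorithm of Micciancio and Voulgaris 2013 on the blocks).
\item[(F4)] The lattice $M^*$ contains $d$ linearly independent vectors of length at most $d/\ell(M)$ (Banaszczyk 1993).
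\item[(F5)] Given a basis of $M^*$ with vectors of length at most $R$, one can sample from $\mathcal G(M,\delta)$ in classical polynomial time, provided that $\sqrt{d/2}/\delta\ge R\{\log(2d+4)/\pi\}^{1/2}$ (Brakerski \emph{et al.}\ 2013, Lemma 2.3).
\end{enumerate}

\subsection{From lattice vectors to sine-skewed observations}

Let $M\subset L$ be a sublattice of odd prime index $Q$, let $z\in L\setminus M$, and suppose that $\ell(L)\ge4\delta$. Consider a target
\begin{equation}\label{target}
t\in kz+M+\xi,\qquad\|\xi\|\le\delta .
\end{equation}
The unknown residue $k$ modulo $Q$ specifies the coset of $M$ that contains the point of $L$ closest to $t$. Put $\rho(x):=\exp\{-\pi d\|x\|^2/(2\delta^2)\}$, and write $\rho(\mathcal A)$ for the sum of $\rho$ over a set $\mathcal A$.

Fix a rational $F\ge\sup f_0$. For integers $g,J$ and reals $0<H\le Q/2$, $0\le\zeta\le1$, a \emph{trial} is the following experiment. Draw $y$ from $\mathcal G(M,\delta)$ and, independently, $\omega$ from the density $\{\sin(\pi\omega)/(\pi\omega)\}^2$ on $\R$. Put
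\[
U:=\langle y,z\rangle+\omega/H\pmod 1,\qquad B:=\langle y,t-gz\rangle,
\]
and accept the angle $2\pi U$ with probability
\[
\frac{f_0(2\pi U)}{2F}\,\big\{1+\zeta\sin(2\pi(B+JU))\big\}.
\]

\begin{lem}\label{sample}
Let $j_0\in(-Q/2,Q/2)$ be congruent to $k-g$ modulo $Q$, and put
\[
a:=\Big(1-\frac{|j_0|}{H}\Big)_+\frac{\rho(\xi)}{\rho(M)} .
\]
Then $1\le\rho(M)\le1+2^{-d}$. A trial is accepted with probability $\{1+O(2^{-d})\}/(4\pi F)$, and the law of an accepted angle is within $O(2^{-d})$ of $f_{J+j_0,\,\zeta a}$ in total variation.
\end{lem}

\begin{proof}
By comparison of volumes, a translate of $L$ has at most $(i+2)^d$ points of norm less than $(i+1)\ell(L)/2$. A point of norm at least $i\ell(L)/2$ has $\rho\le e^{-2\pi di^2}$. So the points of the translate with norm at least $\ell(L)/2$ have total weight at most $\sum_{i\ge1}\{(i+2)e^{-2\pi i^2}\}^d\le2^{-d}$. In particular,
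\begin{equation}\label{tail}
\rho(L\setminus\{0\})\le2^{-d},\qquad\rho((L+t)\setminus\{\xi\})\le2^{-d}.
\end{equation}
This gives the bound on $\rho(M)$.

Write $e(u):=\exp(2\pi{\rm i}u)$. Poisson summation gives $\E\,e(\langle y,x\rangle)=\rho(M+x)/\rho(M)$ for all $x\in\R^d$, and we have $\E\,e(u\omega)=(1-|u|)_+$. Hence, for $j\in\Z$,
\begin{align*}
\E\,e(-jU)&=(1-|j|/H)_+\ \rho(M-jz)/\rho(M),\\
\E\,e(B-jU)&=(1-|j|/H)_+\ \rho(M+t-(g+j)z)/\rho(M).
\end{align*}
The integers with $|j|<H$ are distinct modulo $Q$, so in each line the corresponding cosets are disjoint. In the second line, such a coset contains $\xi$ exactly when $j=j_0$. By Fourier inversion and \eqref{tail}, the density of $U$ is uniformly within $2^{-d}$ of $1$. Likewise, the complex measure $\E[e(B);U\in du]$ has a density uniformly within $2^{-d}$ of $a\,e(j_0u)$.

Multiply the latter by $e(Ju)$ and take imaginary parts. We find that the subprobability density of an accepted $U$ is
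\[
\frac{f_0(2\pi u)}{2F}\big\{1+\zeta a\sin(2\pi(J+j_0)u)+R(u)\big\},\qquad|R(u)|\le2^{1-d}.
\]
The sine term integrates to zero because $f_0$ is symmetric. The remaining claims follow.
\end{proof}

Thus the simulated sample is essentially symmetric when the guess $g$ is far from $k$, and sine-skewed when it is close. The free parameters $J$ and $\zeta$ let us move its frequency and skewness to where a given test has power.

\subsection{Using a test to find the coset}

Suppose that $|{\rm Adv}_n(\phi)|\ge\tau>0$ for infinitely many $n$ that satisfy the bound on $T_n$ in the theorem. We consider only such $n$, taken large. For a constant $\varepsilon\in(0,1/2]$ to be fixed below, put
\[
d:=\lceil\varepsilon^{-1}\log_2T_n\rceil,\qquad\Lambda:=\log(1/\lambda_n),\qquad\eta_0:=\min\{1,\sqrt{\Lambda/(\pi d)}\},
\]
and choose a power of two $\eta\in[\eta_0/2,\eta_0]$. Note that $n\le T_n\le2^{\varepsilon d}$, that $K_n\to\infty$, and that $\eta\sqrt d$ is bounded away from zero. In what follows, all lattices and targets have bit length polynomial in $d$.

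\begin{lem}\label{coset}
In the setting of \eqref{target}, suppose that $Q\le\sqrt{K_n}$ and $\|\xi\|\le\eta\delta$. For any fixed polynomial $P$, a classical algorithm supplied with $n^3d^{O(1)}$ independent draws from $\mathcal G(M,\delta)$ finds $k$ modulo $Q$ with error probability at most $2^{-P(d)}$. Its running time is $T_n^{C_0}d^{O(1)}$, where $C_0$ is an absolute constant.
\end{lem}

\begin{proof}
\emph{Simulating the test.} Fix $g$, $H$ and $\zeta$. In one \emph{run}, draw $J$ uniformly from $\{1,\dots,K_n\}$, perform trials with this $J$ until $n$ angles have been accepted, and apply $\phi$ to them. Abandon the run after $\lceil16\pi Fn\rceil$ trials, an event of probability $o(1)$. Let $\Pi(\zeta)$ be the probability that the run ends in a rejection by $\phi$.

Finite precision changes $\Pi(\zeta)$ by $o(1)$ only. To see this, compute the angles to $p=\lceil\log_2(K_nn^3)\rceil$ digits, and answer any request for later digits by coin tosses. The densities in Lemma~\ref{sample} have Lipschitz constant $O(K_n)$, so this costs $O(n^{-3})$ per observation in total variation. The variable $\omega$ can be drawn by rejection from a Cauchy law. Working with $O(p)+d^{O(1)}$ digits, and evaluating $f_0$ to $O(\log n)$ digits, keeps the other errors at $O(n^{-3})$ per trial. Since $p\le n$, a trial takes time $n^{O(1)}d^{O(1)}$, with an absolute exponent of $n$.

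\emph{Checking a guess.} Put $\vartheta:=(1-\sqrt{\bar\lambda})/2$. Since $n2^{-d}\to0$, Lemma~\ref{sample} shows that $\Pi(0)=\E_0[\phi]+o(1)$. We distinguish two cases, in which all $o(1)$ terms are uniform.

If $|j_0|\ge H$, then $a=0$. Hence $\Pi(\zeta)=\Pi(0)+o(1)$ for every $\zeta$.

If $|j_0|\le\vartheta H$, we use $\rho(\xi)\ge\exp(-\pi d\eta^2/2)\ge\sqrt{\lambda_n}$ to get
\[
1\ge a\ge\frac{(1-\vartheta)\sqrt{\lambda_n}}{1+2^{-d}}\ge\sqrt{\bar\lambda\lambda_n}\ge\lambda_n .
\]
So some $\zeta$ in the grid $\{0,n^{-2},2n^{-2},\dots,1\}$ satisfies $|\zeta a-\lambda_n|\le n^{-2}$. Replacing $\zeta a$ by $\lambda_n$ changes the law of the sample by at most $1/n$. Moreover, the law of $J+j_0$ is within $Q/K_n=o(1)$ of the uniform law on $\{1,\dots,K_n\}$. For this $\zeta$, therefore, $|\Pi(\zeta)-\Pi(0)|\ge\tau-o(1)$.

Estimate $\Pi$ at every grid point to within $\tau/10$. By Hoeffding's inequality, $d^{O(1)}$ runs per point achieve this with error probability $2^{-P'(d)}$, for any prescribed polynomial $P'$. Say that $(g,H)$ \emph{passes} if some estimate differs from the estimate at zero by more than $\tau/2$. Outside the error event, $(g,H)$ passes when $|j_0|\le\vartheta H$ and fails when $|j_0|\ge H$.

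\emph{Bisection.} Suppose that $k$ is known to lie at distance less than $R$ from an integer $g_0$, modulo $Q$. Initially $g_0=0$ and $R=Q$. Put $H=R/2$. Choose $O(1/\vartheta)$ integers $g$ such that every integer in $[g_0-R,g_0+R]$ is within $\vartheta H$ of one of them. At least one pair $(g,H)$ passes, and any $g$ that passes is at distance less than $R/2$ from $k$ modulo $Q$. After $\lceil\log_2Q\rceil$ such steps we know $k$. A union bound over the $O(\log Q)$ guesses gives the error probability. In total there are $n^2d^{O(1)}$ runs of $O(n)$ trials each.
\end{proof}

\subsection{A chain of random sublattices}

The next lemma is the standard sparsification argument, which goes back to Khot (2005).

\begin{lem}\label{sparse}
Suppose that $\ell(L)\ge\ell_0$, that $q\ge2$, and that $Q\ge(6q)^d$ is prime. Let $M$ be the kernel of a uniformly random nonzero homomorphism $L\to\Z/Q\Z$. Then $M$ has index $Q$, and $\ell(M)\ge q\ell_0$ with probability at least $1-2^{-d}$.
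\end{lem}

\begin{proof}
By comparison of volumes, $L$ has at most $(2q+1)^d$ nonzero vectors shorter than $q\ell_0$. None of them belongs to $QL$, so each lies in $M$ with probability at most $1/Q$. A union bound concludes the proof.
\end{proof}

We now solve bounded-distance decoding for an arbitrary lattice $L$ of dimension $d$. Suppose for the moment that we know the sample size $n$ from which $d$ was defined, and a power of two $\ell_0\in(\ell(L)/2,\ell(L)]$. It is enough to decode $L$ at radius $\eta\ell_0/4$, because this exceeds $\ell(L)/d$ for large $d$.

\medskip
\emph{The decoder for part (i).} Put $q:=2/\eta$, and find by random sampling a prime $Q\in[(6q)^d,2(6q)^d]$. For an absolute constant $C_1$,
\[
\log Q\le C_1d\log(2+d/\Lambda).
\]
Since $\kappa_n/\beta_n=(\log K_n)/\Lambda$, the assumed bound on $T_n$ gives
\[
d\le\frac3\varepsilon\log T_n\le\frac{3c}{\varepsilon}\,\frac{\log K_n}{\log(2+(\log K_n)/\Lambda)} .
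\]
If $c/\varepsilon$ is small enough, it follows first that $d\le\log K_n$, and then that $Q\le\sqrt{K_n}$.

Apply Lemma~\ref{sparse} repeatedly to obtain $L=L_0\supset L_1\supset\dots\supset L_d$, each of index $Q$ in the preceding one. With probability at least $1-d2^{-d}$, we have $\ell(L_j)\ge q^j\ell_0$ for all $j$. As $\log Q=O(d\log d)$, bases of these lattices and vectors $z_j\in L_{j-1}\setminus L_j$ can be computed in polynomial time. Put $\delta_j:=\ell_0\eta^{1-j}/4$. Then
\begin{equation}\label{radii}
\delta_{j-1}=\eta\delta_j,\qquad\ell(L_j)\ge\ell(L_{j-1})\ge2^{j+1}\delta_j\qquad(1\le j\le d).
\end{equation}

For $j=d,d-1,\dots,0$ we construct a deterministic classical procedure $\mathcal D_j$, with stored data, that decodes $L_j$ at radius $\delta_j$. By (F1) and \eqref{radii}, $\mathcal D_d$ is available at once.

Given $\mathcal D_j$, use it as the oracle in (F2) to generate the draws from $\mathcal G(L_j,\delta_j)$ that Lemma~\ref{coset} requires. Store these draws, together with a string of random bits for the algorithm of that lemma. On a target $t$ within distance $\delta_{j-1}$ of $L_{j-1}$, the procedure $\mathcal D_{j-1}$ first runs that algorithm for the pair $L_j\subset L_{j-1}$, with $z=z_j$ and $\delta=\delta_j$. Its hypotheses hold by \eqref{radii}. If $k$ is the residue found, then $t-kz_j$ is within $\delta_{j-1}\le\delta_j$ of $L_j$, and the procedure returns
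\[
\mathcal D_{j-1}(t):=kz_j+\mathcal D_j(t-kz_j).
\]

The stored data must serve all targets at once. The queries made in (F2) have polynomial bit length, and passing them down the chain only subtracts at most $d$ integer vectors of polynomial length. So there is a polynomial $P_0$ such that all relevant targets belong to a fixed set of size $2^{P_0(d)}$. Take $P(d)=P_0(d)+d$ in Lemma~\ref{coset}. With exact Gaussian draws, the stored data at a given level are then correct for all these targets, except with probability $2^{-d}$. Replacing exact draws by those of (F2) adds at most $n^3d^{O(1)}2^{-\gamma_1d}$ to this probability. If $\varepsilon\le\gamma_1/4$, the total failure probability over the $d$ levels is $o(1)$.

Each $\mathcal D_{j-1}$ calls $\mathcal D_j$ only once, and generates no new Gaussian draws. The running times of the levels therefore add up. Including the polynomial overhead of running a classical procedure reversibly, the whole construction takes at most $2^{C_2\varepsilon d}$ steps for large $d$, with $C_2$ absolute. Its output $\mathcal D_0$ decodes $L$ at radius $\delta_0=\eta\ell_0/4$, as required.

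\medskip
\emph{The decoder for part (ii).} Here one sublattice suffices. Put $q:=d^{A_\varepsilon+2}$, choose a prime $Q\in[(6q)^d,2(6q)^d]$, and take $M$ from Lemma~\ref{sparse}. Now $\log Q\le C_\varepsilon d\log d$ for a constant $C_\varepsilon$, while $d\le(3c/\varepsilon)\log K_n/\log(2+\log K_n)$. So again $Q\le\sqrt{K_n}$ if $c$ is small enough in terms of $\varepsilon$.

Apply (F3) to $M^*$, make the resulting vector primitive, project orthogonally to it, and repeat. By (F4), each projected lattice has a nonzero vector of length at most $d/\ell(M)$. Lifting and size reduction therefore give a basis $y_1,\dots,y_d$ of $M^*$ with
\[
\max_i\|y_i\|\le d^{A_\varepsilon+2}/\ell(M)\le1/\ell_0 .
\]
With $\delta:=\ell_0/4$, (F5) supplies draws from $\mathcal G(M,\delta)$. Lemma~\ref{coset} then finds $k$ for any target $t$ within $\eta\delta$ of $L$. We have $t-kz=x+\xi$ with $x\in M$ and $|\langle y_i,\xi\rangle|\le1/4$. Rounding $\langle y_i,t-kz\rangle$ gives the integers $\langle y_i,x\rangle$, and hence $x$ and $kz+x$. This classical algorithm also takes at most $2^{C_2\varepsilon d}$ steps, after enlarging $C_2$ if necessary.

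\medskip
\emph{Conclusion.} It remains to remove the knowledge of $n$ and $\ell_0$. Given an instance of dimension $d$, try every $n\le2^{\varepsilon d}$, and each of the $O(d)$ values of $\ell_0$ compatible with (F1). Stop each attempt after $2^{C_2\varepsilon d}$ steps. Among the outputs that belong to $L$, return the one closest to the target.

Fix a rational $\varepsilon\le\min\{1/2,\ \gamma_1/4,\ \gamma/(C_2+2)\}$, and then $c$ as required above; both depend only on $\gamma$. For large $d$ the total time is at most $2^{\gamma d}$. For the infinitely many large $d$ that arise from sample sizes with $|{\rm Adv}_n(\phi)|\ge\tau$, one attempt finds the closest lattice point with probability $1-o(1)$, on every instance of bit length at most $d^{\gamma'}$. This contradicts Assumption (L) in part (i), and Assumption (L$^{\rm cl}$) in part (ii). \hfill$\square$

\end{document}
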